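\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{Secure Sequential Encoding over Discrete Memoryless Wiretap Channels: The Exact Distortion Limit with Randomized Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the achievable \emph{cumulative rate distribution functions} (CRDF) when an independent and identically distributed (IID) source is encoded sequentially, sent over a memoryless wiretap channel, and decoded non-causally. Alphabets are finite, the distortion is bounded, and the asymptotic leakage rate at each time is limited by a \emph{cumulative leakage function} (CLF). The encoders may randomize and may pass on a private state of any prescribed rate. A characterization was known for a noiseless public link, whereas for wiretap channels the known inner and outer bounds meet only in special cases. We show that the least distortion is determined by the concave hull of an effective CRDF, optimized over one non-decreasing function and the length of an initial phase in which a key is sent. Both earlier bounds can be strictly loose. We also show that tolerating an excess-distortion probability $\varepsilon<1$ is equivalent to dividing the CLF by $1-\varepsilon$.
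\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper studies the lossy transmission of an IID source that reaches the encoder one sub-block at a time. The channel becomes available according to a profile $G$, the CRDF. The information that an eavesdropper has collected must stay below a second profile $L$, the CLF. The decoder waits until the transmission is over. Such constraints describe a sensor whose channel is available only at certain times and whose measurements should not be disclosed early.

Ghourchian, Stavrou, Oechtering, and Skoglund \cite[Theorem 2]{GSOS} solved this problem for a noiseless link that the eavesdropper sees in full. Let $D$ be the distortion-rate function, let $\hat F$ be the concave hull of $F$, and put
\begin{equation}\label{eq:Delta}
\Delta(F):=\int_0^1 D\big(\hat F'(\alpha)\big)\ud\alpha .
\end{equation}
Their theorem says that the least distortion is $\Delta\big(\max\{0,G-\sup(G-L)\}\big)$.

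On that link, each bit sent is a bit leaked. On a wiretap channel, rate and leakage are traded along a curve, and the best point on the curve changes with time. Moreover, early channel uses can carry a key that protects source symbols which have not yet arrived.

Our main result, Theorem~\ref{thm:main}, gives the least distortion for every finite-alphabet memoryless wiretap channel, every finite-alphabet IID source with bounded distortion, and all $G$ and $L$. The encoders may randomize, and they may pass on a private state of rate $b\in[0,\infty]$. Under the same assumptions, Theorem~\ref{thm:eps} gives the limit for every excess-distortion probability $\varepsilon<1$. The second theorem adds to \cite{GSOS} even for the noiseless link.

\emph{\bf Literature Review}:
The closest work is that of Ghourchian, Oechtering, and Skoglund \cite{GOS}, who posed the sequential problem for wiretap channels. Their outer bound depends on the channel only through its capacity $C$ and its secrecy capacity $C_s$. Their inner bound makes the leakage linear in the rate beyond a threshold. They showed that the bounds meet when one distribution attains both $C$ and $C_s$. Their encoders share no randomness, and their inner bound is built from wiretap codes, which randomize locally. This is our case $b=0$. Theorem~\ref{thm:main} closes the gap between the two bounds, and Example~\ref{eg:gap} shows that the answer can differ from both.

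For a single block, the trade-off between rate and leakage is due to Wyner \cite{Wyner} and to Csisz\'ar and K\"orner \cite{CK}. The version with a shared key was treated by Yamamoto \cite{Yamamoto} and by Kang and Liu \cite{KL}. Our channel codes follow these works, and our converse uses the auxiliary variables of \cite{CK}. Storing secret bits for use in later blocks appears in \cite{Gungor,SS}. A cumulative leakage budget resembles the energy budget of an energy-harvesting transmitter \cite{YU,OGE}, and the convex hull in Corollary~\ref{cor:linear} is the analogue of the power schedule in \cite{YU}.

The factor $1/(1-\varepsilon)$ was found by Graves and Wong \cite[Theorem 16]{GW} for sending one message under one leakage constraint. Our proof for the sequential problem conditions on the success event, as in the change-of-measure converses of \cite{TW}, and then applies Marton's coupling \cite{Marton}.

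Section~\ref{sec:problem} sets up the model and Section~\ref{sec:main} states the results. Their proofs are in Section~\ref{sec:proofs} and rely on three lemmas collected in Section~\ref{sec:lemmas}. Section~\ref{sec:conc} concludes.

\emph{Notations}:
Logarithms have base $2$. We write $x^+=\max\{x,0\}$, $\KL(\cdot\|\cdot)$ for relative entropy, $h$ for binary entropy, and $h^{-1}$ for its inverse with values in $[0,1/2]$. Bold letters denote whole sequences, and $x_a^c=(x_a,\dots,x_c)$, with $x^c=x_1^c$. For a bounded $F$ on $[0,1]$, $\hat F$ is the least concave function above $F$, and $\check F$ is the greatest convex function below $F$.

\section{Problem Statement and New Definitions}\label{sec:problem}
The following assumptions hold throughout. The source is IID with distribution $p$ on a finite set $\mathcal X$. The distortion function is $d\colon\mathcal X\times\hat{\mathcal X}\to[0,\infty)$, with $\hat{\mathcal X}$ finite, and it is averaged over the letters of a sequence. Thus $D$ is bounded, continuous, convex, and non-increasing on $[0,\infty)$.

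The channel $W(y,z|a)$ is memoryless, has finite alphabets, and has no feedback. Its input is $A$, the decoder sees $Y$, and the eavesdropper sees $Z$. No key is shared in advance. We put
\[
C:=\max I(A;Y),\qquad C_s:=\max_{V\to A\to(Y,Z)}\big[I(V;Y)-I(V;Z)\big].
\]

\begin{definition}[CRDF and CLF \cite{GSOS,GOS}]
A function $F\colon[0,1]\to[0,\infty)$ is \emph{regular} if it is non-decreasing and right-continuous and $F(0)=0$. The CRDF $G$ and the CLF $L$ are regular functions. They count the channel uses and the permitted leakage up to time $\alpha$, both divided by the total source length.
\end{definition}

The source $\bX$ has length $N=nk$ and consists of $k$ sub-blocks $X_{[1]},\dots,X_{[k]}$ of length $n$. Let $G_i=G(i/k)$, $L_i=L(i/k)$, $m_0=0$, and $m_i=m_{i-1}+\lfloor N(G_i-G_{i-1})\rfloor$. Channel uses $m_{i-1}+1,\dots,m_i$ belong to sub-block $i$. The subscripts ${\le}\,i$, ${>}\,i$, and $(i,j]$ select sub-blocks. For instance, $X_{\le i}=X^{in}$ and $Y_{(i,j]}=Y_{m_i+1}^{m_j}$.

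\begin{definition}[Sequential code with private state]
Let $b\in[0,\infty]$. A $(G,b,k,n)$-code consists of $k$ encoders
\[
\varphi_i\colon (X_{\le i},\sigma_{i-1},\omega_i)\mapsto (A_{(i-1,i]},\sigma_i)
\]
and a decoder $\bY\mapsto\hat\bX$. The local randomizations $\omega_1,\dots,\omega_k$ are independent of each other, of the source, and of the channel noise. The state $\sigma_0$ is constant, and $\sigma_i$ lies in a finite set of at most $2^{Nb}$ elements.
\end{definition}

The past source is available for free, as in \cite{GSOS,GOS}. With $b=0$ the encoders randomize independently. With $b=\infty$ every block-causal randomized encoder is allowed.

\begin{definition}[Achievable CRDF]\label{def:ach}
Given $L$ and $b$, the CRDF $G$ is \emph{achievable with distortion $\bar d$} if for every $k$ there is a sequence of $(G,b,k,n)$-codes such that
\begin{align}
\limsup_{n\to\infty}\E\, d(\bX,\hat\bX)&\le\bar d,\label{eq:dist}\\
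\limsup_{n\to\infty}\tfrac1N I(X_{\le j};Z_{\le j})&\le L_j,\qquad j=1,\dots,k.\label{eq:leak}
\end{align}
It is \emph{$\varepsilon$-achievable with distortion $\bar d$} if the same holds with \eqref{eq:dist} replaced by
\[
\limsup_{n\to\infty}\Pr\{d(\bX,\hat\bX)>\bar d+\delta\}\le\varepsilon\quad\text{for every }\delta>0 .
\]
\end{definition}

In \cite{GSOS,GOS}, the leakage inequality is written without the limit. Our codes for Theorem~\ref{thm:main} satisfy it in that form for large $n$ wherever $L_j>0$. Where $L_j=0$, their unnormalized leakage tends to zero.

\begin{definition}[Rate at leakage $x$ \cite{CK}]
For $x\ge0$, let
\[
\Gamma(x):=\sup_{U\to V\to A\to(Y,Z)}\min\big\{I(V;Y),\ x+I(V;Y|U)-I(V;Z|U)\big\},
\]
where $U$ and $V$ have finite alphabets.
\end{definition}

By its form, $\Gamma$ is non-decreasing and $1$-Lipschitz. It is concave, because a time-sharing variable can be appended to both $U$ and $V$. The difference $I(V;Y|U)-I(V;Z|U)$ is at most $C_s$. Taking $U$ constant, or $U=V=A$, therefore gives
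\begin{equation}\label{eq:Gamma}
\Gamma(0)=C_s,\qquad \min\{x,C\}\le\Gamma(x)\le\min\{C,C_s+x\}.
\end{equation}

\begin{definition}[Schedule and effective CRDF]\label{def:sched}
A \emph{schedule} for $(G,L,b)$ is a number $w\in[0,G(1)]$ with $wC_s\le b$, together with a non-decreasing function $\ell\colon[0,G(1)]\to[0,C]$ that vanishes on $[0,w)$ and satisfies
\begin{equation}\label{eq:budget}
\int_0^{G(\alpha)}\ell(g)\ud g\le L(\alpha)+wC_s,\qquad \alpha\in[0,1].
\end{equation}
Its \emph{effective CRDF} is the regular function
\[
G^{\rm eff}_{w,\ell}(\alpha):=\int_w^{\max\{w,G(\alpha)\}}\Gamma(\ell(g))\ud g .
\]
\end{definition}

The variable $g$ counts normalized channel uses. The pair $(0,0)$ is always a schedule.

\section{Main Results}\label{sec:main}
All results are under the assumptions of Section~\ref{sec:problem}, and $\Delta$ is defined in \eqref{eq:Delta}.

\begin{theorem}[Achievable region over a wiretap channel]\label{thm:main}
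For every $G$, $L$, and $b\in[0,\infty]$, the minimum
\[
D^*(G,L,b):=\min_{\text{schedules }(w,\ell)}\Delta\big(G^{\rm eff}_{w,\ell}\big)
\]
is attained, and $G$ is achievable with distortion $\bar d$ if and only if $\bar d\ge D^*(G,L,b)$. In that case the codes can be chosen so that $I(X_{\le j};Z_{\le j})\le NL_j$ for all large $n$ if $L_j>0$, and $I(X_{\le j};Z_{\le j})\to0$ if $L_j=0$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pf1}.
\end{IEEEproof}

A schedule describes a scheme with three phases. First, $Nw$ channel uses carry a key at rate $C_s$ and no source data. Next, data are sent at rate $\Gamma(\ell(g))$, and the key is spent at rate $\ell(g)$ to hide them. When the key runs out, the leakage budget is spent in its place. The converse shows that no code does better. Its main point is that each channel use can be assigned a single point of the curve $\Gamma$ that is valid for all the leakage constraints at once.

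\begin{theorem}[Non-vanishing excess-distortion probability]\label{thm:eps}
Let $0\le\varepsilon<1$. Given $L$ and $b$, the CRDF $G$ is $\varepsilon$-achievable with distortion $\bar d$ if and only if
\[
\bar d\ge D^*\big(G,\ L/(1-\varepsilon),\ b\big).
\]
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pf2}.
\end{IEEEproof}

In particular, the limit does not depend on $\varepsilon$ when $L=0$. The next two corollaries evaluate the minimum in closed form.

\begin{corollary}[When $C$ and $C_s$ determine the limit]\label{cor:affine}
Let $e:=\sup_{\beta\in[0,1]}[(C-C_s)G(\beta)-L(\beta)]$ and
\[
F_b:=\max\{0,\ C_sG-b,\ CG-e\}.
\]
Then $D^*(G,L,b)\ge\Delta(F_b)$. For a given channel and a given $b$, equality holds for all sources, distortion functions, $G$, and $L$ if and only if $\Gamma(C-C_s)=C$.
\end{corollary}
\begin{IEEEproof}
See Section~\ref{sec:pf3}.
\end{IEEEproof}

\begin{remark}
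For $b=0$, the inequality is the outer bound of \cite[Theorem 1]{GOS}. The corollary thus identifies the channels for which that bound is always tight.

For the binary link $Y=Z=A$, we have $\Gamma(x)=\min\{x,1\}$ and $F_b=(G-\sup(G-L))^+$, which recovers \cite[Theorem 2]{GSOS}. That theorem also admits unbounded $d$ with bounded $D$. We exclude this because decoding errors on a noisy channel could then have infinite cost. On the noiseless link, bits can be sent uncoded and without error, and the proof of Theorem~\ref{thm:main} needs only the rate-distortion theorem and the listed properties of $D$.
\end{remark}

\begin{corollary}[Uniformly available channel]\label{cor:linear}
If $G(\alpha)=\kappa\alpha$ with $\kappa>0$, then for every $L$ and $b$,
\[
D^*(G,L,b)=D\left(\kappa\int_0^1\Gamma\big(\check L'(\alpha)/\kappa\big)\ud\alpha\right).
\]
\end{corollary}
\begin{IEEEproof}
See Section~\ref{sec:pf4}.
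\end{IEEEproof}

\begin{example}[Both earlier bounds are loose]\label{eg:gap}
Let $Y=A\in\{0,1,2\}$, and let $Z$ be the indicator of $A=2$. We have $I(V;Y)\le H(A)$ and $I(V;Y|U)-I(V;Z|U)\le H(A|Z)$, with equality for $V=A$ and constant $U$. With $q=\Pr\{A=2\}$, this gives $\Gamma(x)=\max_q[1-q+\min\{h(q),x\}]$. Hence $C=\log3$, $C_s=1$, and
\[
\Gamma(x)=1+x-h^{-1}(x),\qquad 0\le x\le a:=h(1/3).
\]
Take $b=0$, $G(\alpha)=\alpha$, and $L(\alpha)=a\alpha^2/2$. By Corollary~\ref{cor:linear}, the least distortion is $D(R^*)$. The outer bound of \cite{GOS} is $D(R_{\rm out})$. Here
\[
R^*=\frac1a\int_0^a\Gamma(x)\ud x\approx1.342,\qquad
R_{\rm out}=\log3-\frac{(\log3-1)^2}{2a}\approx1.399 .
\]
The inner bound \cite[Theorem 2]{GOS} uses a rate $C_1\le C_s$ at zero leakage and a rate $C_2\le\Gamma(x)$ at some leakage $x>0$. In this example it equals $D(yC_1+(1-y)C_2)$, where $y=\sup_\beta[\beta-L(\beta)/x]$. We have $y=x/(2a)$ for $x\le a$, and larger $x$ does not help. Its best value is therefore $D(R_{\rm in})$, where
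\[
R_{\rm in}=\max_{0\le x\le a}\Big[1+\big(\Gamma(x)-1\big)\Big(1-\frac{x}{2a}\Big)\Big]\approx1.317 .
\]
For a uniform source on four letters with Hamming distortion, the three distortions are distinct.
\end{example}

\begin{example}[The private state helps]\label{eg:state}
Let $Y=A\in\{0,1\}^2$, and let $Z$ be the first bit of $A$. Then $C=2$, $C_s=1$, and $\Gamma(1)=2$. Take a uniform binary source, Hamming distortion, and $L=0$. Let $G(\alpha)=\min\{2\alpha,1/2\}$ for $\alpha<1$ and $G(1)=1$.

In Corollary~\ref{cor:affine}, $F_b=(G-b)^+$ on $[0,1)$ and $F_b(1)=1$. For $b<1/4$, the hull has slope $2-4b$ up to time $1/4$ and slope $(2+4b)/3$ afterwards. For $b\ge1/4$, it has slope $1$. Thus
\[
D^*(G,0,b)=\tfrac34\,h^{-1}\big((1-4b)^+/3\big).
\]
This is about $0.046$ at $b=0$, and it is zero for $b\ge1/4$.
\end{example}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf1}
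The minimum is attained by Lemma~\ref{lem:compact}, applied to a minimizing sequence, and Lemma~\ref{lem:hull}(b). We treat the converse and then achievability.

\textbf{Converse}:
We prove a slightly stronger statement, which is needed again for Theorem~\ref{thm:eps}. Suppose that for every $k$ there are random variables $(\bX,\bA,\bY,\bZ,\hat\bX)$, indexed by $n$, with the following properties. The sequence $\bX$ is IID with law $p$. Given $(\bX,\bA)$, the pair $(\bY,\bZ)$ has law $W^{m_k}(\cdot|\bA)$. For all $i$ and $j$,
\begin{align}
I(X_{>i};A_{\le i}|X_{\le i})&=o(n),\label{eq:H1}\\
I(A_{\le i};A_{>i}|\bX)&\le Nb+o(n),\label{eq:H2}\\
I(\bX;Z_{\le j})&\le NL_j+o(n),\label{eq:H3}\\
H(\hat\bX|\bY)=o(n),\qquad \E\,d(\bX,\hat\bX)&\le\bar d+o(1).\label{eq:H4}
\end{align}
We show that $D^*(G,L,b)\le\bar d$.

Codes satisfying \eqref{eq:dist} and \eqref{eq:leak} have these properties. Indeed, $X_{>i}$ is independent of $(X_{\le i},A_{\le i},Z_{\le i})$, which gives \eqref{eq:H1} and \eqref{eq:H3}. The Markov chain $A_{\le i}\to(\bX,\sigma_i)\to A_{>i}$ gives \eqref{eq:H2}, and \eqref{eq:H4} is immediate.

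The argument has three steps.
\begin{enumerate}
\item We assign a leakage level to each channel use and bound the rates of the source sub-blocks in terms of these levels.
\item We turn the levels into a pair $(w,\ell)$ that satisfies \eqref{eq:budget} at the times $j/k$.
\item We let $k\to\infty$.
\end{enumerate}

\emph{\bf Proof of Step 1)}:
Fix $k$ and define
\[
\rho_i:=\tfrac1N I(X_{[i]};\bY|X_{\le i-1}),\qquad
T_i:=\sum_{l>i}\rho_l=\tfrac1N I(\bX;\bY|X_{\le i}).
\]
The sub-blocks are independent, so $I(X_{[i]};\hat X_{[i]})\le N\rho_i+H(\hat\bX|\bY)$. The rate-distortion converse, \eqref{eq:H4}, and the uniform continuity of $D$ give
\begin{equation}\label{eq:avgD}
\frac1k\sum_{i=1}^kD(k\rho_i)\le\bar d+o(1).
\end{equation}

Consider a channel use $t$, and let $r_t:=I(\bX,Y^{t-1};Y_t)$. For every pair $i<j$ with $m_i<t\le m_j$, form the candidate
\[
U=(X_{\le i},Y^{t-1},Z_{t+1}^{m_j}),\qquad V=(\bX,U),
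\]
and denote its difference $I(V;Y_t|U)-I(V;Z_t|U)$ by $s_t^{ij}$. Add the candidate $U=V=(\bX,Y^{t-1})$, whose difference is zero. Since the channel is memoryless given $(\bX,\bA)$, every candidate satisfies $U\to V\to A_t\to(Y_t,Z_t)$. Every candidate also satisfies $I(V;Y_t)\ge r_t$.

Choose a candidate with the largest difference $s_t$, and put $\lambda_t:=I(V;Y_t)-s_t$. Since $0\le s_t\le I(V;Y_t)\le C$, we have $\lambda_t\in[0,C]$. The chosen candidate shows that $\Gamma(\lambda_t)\ge I(V;Y_t)$. Hence
\begin{equation}\label{eq:common}
r_t\le\Gamma(\lambda_t),\qquad s_t^{ij}\le\Gamma(\lambda_t)-\lambda_t\quad\text{whenever } m_i<t\le m_j .
\end{equation}

For $0\le i\le j\le k$, the chain rule gives
\begin{equation}\label{eq:split}
NT_i=I(\bX;Y_{\le i}|X_{\le i})+I(\bX;Y_{(i,j]}|X_{\le i},Y_{\le i})+I(\bX;Y_{>j}|X_{\le i},Y_{\le j}).
\end{equation}
The first term is $o(n)$ by \eqref{eq:H1} and data processing. The third is at most $\sum_{t>m_j}r_t$. The second vanishes if $i=j$. If $i<j$, consider $I(\bX;Y_{m_i+1}^t,Z_{t+1}^{m_j}|X_{\le i},Y_{\le i})$. Its increment from $t-1$ to $t$ is $s_t^{ij}$. Summing the increments, we get
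\[
I(\bX;Y_{(i,j]}|X_{\le i},Y_{\le i})=I(\bX;Z_{(i,j]}|X_{\le i},Y_{\le i})+\sum_{m_i<t\le m_j}s_t^{ij}.
\]
Furthermore,
\begin{align*}
I(\bX;Z_{(i,j]}|X_{\le i},Y_{\le i})
&\le I(\bX;Z_{(i,j]})+I(Y_{\le i};Z_{(i,j]}|\bX)\\
&\le I(\bX;Z_{\le j})+I(A_{\le i};A_{>i}|\bX)\\
&\le NL_j+Nb+o(n),
\end{align*}
and the term $Nb$ is absent when $i=0$.

Let $\lambda(g)=\lambda_t$ on $((t-1)/N,t/N]$, and let $\lambda=0$ elsewhere in $[0,G(1)]$. Define
\[
\Lambda(g):=\int_0^g\lambda,\qquad S(g):=\int_0^g\big(\Gamma(\lambda)-\lambda\big),\qquad R:=\Lambda+S,\qquad \bar R:=R(G(1)).
\]
By \eqref{eq:Gamma}, the slope of $S$ lies in $[0,C_s]$. Insert the preceding bounds and \eqref{eq:common} into \eqref{eq:split}, and use $|m_i/N-G_i|\le1/n$. We can then fix $n$ so large that the error in \eqref{eq:avgD} is at most $1/k$ and, for $0\le i\le j\le k$,
\begin{align}
T_i&\le\bar R-R(G_i)+1/k,\label{eq:cutA}\\
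T_0&\le\bar R-[\Lambda(G_j)-L_j]+1/k,\label{eq:cutB}\\
T_i&\le\bar R-[\Lambda(G_j)-L_j]-[S(G_i)-b]+1/k.\label{eq:cutC}
\end{align}

\emph{\bf Proof of Step 2)}:
Let $e_k:=\max_{0\le j\le k}[\Lambda(G_j)-L_j]\ge0$, and let $j^*$ attain the maximum. We claim that for every $i$,
\begin{equation}\label{eq:cutD}
T_i\le\bar R-e_k-(S(G_i)-b)^++1/k .
\end{equation}
If $S(G_i)\le b$, this follows from $T_i\le T_0$ and \eqref{eq:cutB}. Suppose that $S(G_i)>b$. For $i\le j^*$, use \eqref{eq:cutC} with $j=j^*$. For $i>j^*$, use \eqref{eq:cutA} and $R(G_i)=\Lambda(G_i)+S(G_i)\ge e_k+S(G_i)$.

Since $e_k\le\Lambda(G(1))$, continuity provides $v\in[0,G(1)]$ such that
\[
\Lambda(v)+c=e_k,\qquad\text{where } c:=\min\{S(v),b\}.
\]
Put $w_k=c/C_s$, or $w_k=0$ if $C_s=0$. Since $S(v)\le C_sv$, we have $w_k\le v$ and $w_kC_s=c\le b$. Let $\lambda^\circ$ equal $0$ on $[0,v]$ and $\lambda$ on $(v,G(1)]$. Then
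\begin{equation}\label{eq:head}
\int_0^{G_j}\lambda^\circ=\big(\Lambda(G_j)-e_k+c\big)^+\le L_j+w_kC_s .
\end{equation}

Next, let $\tau(g):=\int_{\max\{w_k,g\}}^{G(1)}\Gamma(\lambda^\circ)$. For $g\ge v$, we have $\tau(g)=\bar R-R(g)$. For $g<v$, the bound on the slope of $S$ gives
\begin{align*}
\tau(g)&=\bar R-R(v)+\min\{C_s(v-g),\ C_sv-c\}\\
&\ge\bar R-R(v)+S(v)-\max\{S(g),c\}\\
&=\bar R-e_k-(S(g)-c)^+\\
&=\bar R-e_k-(S(g)-b)^+ .
\end{align*}
The last equality holds because either $c=b$ or $S(g)\le S(v)=c\le b$. With \eqref{eq:cutA} and \eqref{eq:cutD}, this proves $T_i\le\tau(G_i)+1/k$ for all $i$.

Finally, let $\ell_k$ be the non-decreasing rearrangement of the step function $\lambda^\circ$. It vanishes on $[0,w_k)$. The rearrangement cannot increase the integral over an initial interval, so \eqref{eq:head} holds for $\ell_k$. Since $\Gamma$ is non-decreasing, it cannot decrease the integral of $\Gamma(\lambda^\circ)$ over a final interval. Thus $F^{(k)}:=G^{\rm eff}_{w_k,\ell_k}$ satisfies
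\begin{equation}\label{eq:tails}
\sum_{l>i}\rho_l\le F^{(k)}(1)-F^{(k)}(i/k)+1/k,\qquad i=0,\dots,k .
\end{equation}

\emph{\bf Proof of Step 3)}:
By Lemma~\ref{lem:compact}, a subsequence of $F^{(k)}$ converges uniformly to the effective CRDF $F$ of a schedule. Lemma~\ref{lem:hull}(c), \eqref{eq:tails}, and \eqref{eq:avgD} give $\Delta(F)\le\bar d$. This proves the converse.

\textbf{Achievability}:
Fix a schedule $(w,\ell)$, an integer $k$, and $\theta\in(0,1)$. Let $F=G^{\rm eff}_{w,\ell}$ and $c=wC_s$. Choose $u\in[w,G(1)]$ such that
\begin{equation}\label{eq:u}
\int_0^u\ell=\min\Big\{c,\int_0^{G(1)}\ell\Big\}.
\end{equation}
By \eqref{eq:budget},
\begin{equation}\label{eq:afteru}
\int_u^{\max\{u,G(\alpha)\}}\ell\le L(\alpha),\qquad\alpha\in[0,1].
\end{equation}

\emph{Channel coding}:
Cut $[0,G(1)]$ at the points $w,u,G_1,\dots,G_k$. Give each resulting interval $J$ its own $\lfloor N|J|\rfloor$ channel uses in the sub-block that contains it, and let $\ell_J$ be the mean of $\ell$ on $J$. Use the codes of Lemma~\ref{lem:codes} as follows.
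\begin{itemize}
\item If $J\subset[0,w]$, send fresh uniform bits with the keyless code for $x=0$ and $r=\theta C_s$. Together, these bits form the key $K$.
\item If $J\subset[w,u]$, send data with the keyed code for $x=\theta^2\ell_J$ and $r=\theta^3\Gamma(\ell_J)$. Different intervals use disjoint parts of $K$.
\item If $J\subset[u,G(1)]$, send data with the keyless code for $x=\theta^2\ell_J$ and $r=\theta^3\Gamma(\ell_J)$.
\end{itemize}
Intervals with $r=0$ and unassigned channel uses carry a fixed symbol. In all other cases the lemma applies, because concavity gives $\Gamma(\theta^2\ell_J)\ge\theta^2\Gamma(\ell_J)$.

The key has between $\theta Nc-O(1)$ and $Nc\le Nb$ bits, so it fits in the state. By \eqref{eq:u}, at most $\theta^2Nc$ key bits are needed, and these are available for large $n$. By Jensen's inequality, the sub-blocks after the $i$th can carry at least
\begin{equation}\label{eq:slots}
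\theta^3N\big(F(1)-F(i/k)\big)-O(1)
\end{equation}
data bits.

\emph{Source coding}:
Let $\rho_i:=\hat F(i/k)-\hat F((i-1)/k)$. Describe $X_{[i]}$ by $\lfloor\theta^4N\rho_i\rfloor$ bits with a deterministic source code. By the rate-distortion theorem \cite[Ch.~3]{EK} and the continuity of $D$, its distortion can be made at most $D(\theta^4k\rho_i)+o(1)$ with probability tending to one.

We have $\sum_{l>i}\rho_l=F(1)-\hat F(i/k)\le F(1)-F(i/k)$. By \eqref{eq:slots}, for large $n$ and every $i$, the sub-blocks after the $i$th have at least as many data positions as description bits. List the bits and the positions in time order, match the two lists from the end, and fill unused positions with zeros. Then no bit is sent before its source sub-block has arrived. Each encoder computes its data from the source, so only the key has to be stored.

The decoder recovers the key and all descriptions with probability tending to one. Hence the distortion is at most $\frac1k\sum_iD(\theta^4k\rho_i)+o(1)$ with probability tending to one. As $\theta\to1$, this average tends to $\frac1k\sum_iD(k\rho_i)$, which is at most $\Delta(F)$ by Jensen's inequality.

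\emph{Leakage}:
Let $Z'$ and $Z''$ be the parts of $Z_{\le j}$ that come from key intervals and from data intervals. The remaining outputs are independent of $(\bX,Z',Z'')$. Given $\bX$, the outputs of different data intervals are independent, because they use disjoint key bits and independent randomness. Compare their law with the product of the distributions $Q$ from Lemma~\ref{lem:codes}. With \eqref{eq:afteru}, this gives
\[
I(\bX;Z'')\le\theta^2NL_j+o(1).
\]
The Markov chain $Z'\to K\to(\bX,Z'')$ and the same comparison for the key intervals give $I(\bX;Z'|Z'')\le I(K;Z')=o(1)$. Therefore
\begin{equation}\label{eq:achleak}
I(\bX;Z_{\le j})\le\theta^2NL_j+o(1).
\end{equation}
The bounds of Lemma~\ref{lem:codes} hold for each message. Consequently, \eqref{eq:achleak} holds uniformly over all laws of $\bX$.

Now let $\theta\to1$ sufficiently slowly with $n$. The resulting codes have the leakage stated in the theorem, under every law of $\bX$. For the IID source they satisfy
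\begin{equation}\label{eq:achprob}
\Pr\{d(\bX,\hat\bX)>\Delta(F)+\delta\}\to0\quad\text{for every }\delta>0 .
\end{equation}
Since $d$ is bounded, \eqref{eq:dist} holds with $\bar d=\Delta(F)$. \qed

\subsection{Proof of Theorem~\ref{thm:eps}}\label{sec:pf2}
\textbf{Converse}:
Fix $\delta>0$ and $k$, and let $P$ be the joint law induced by a code from an $\varepsilon$-achieving sequence. The event $\mathcal E=\{d(\bX,\hat\bX)\le\bar d+\delta\}$ has probability $\pi\ge1-\varepsilon-o(1)$. Let $P'=P(\cdot|\mathcal E)$. For any finite random variables $B_1,B_2,B_3$,
\[
\pi I_{P'}(B_1;B_2|B_3)\le I_P(B_1;B_2|B_3,1_{\mathcal E})\le I_P(B_1;B_2|B_3)+1 .
\]
Thus \eqref{eq:H1} holds under $P'$, and so does \eqref{eq:H3} with $L/(1-\varepsilon)$ in place of $L$. Condition \eqref{eq:H2} holds because
\[
I_{P'}(A_{\le i};A_{>i}|\bX)\le Nb+I_{P'}(A_{\le i};A_{>i}|\bX,\sigma_i)\le Nb+1/\pi .
\]
Condition \eqref{eq:H4} holds with $\bar d+\delta$ in place of $\bar d$.

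It remains to restore the laws of the source and the channel. By the chain rule,
\[
\KL(P'_{\bX}\|p^N)+\E_{P'}\,\KL\big(P'_{\bY\bZ|\bX\bA}\,\big\|\,W^{m_k}(\cdot|\bA)\big)\le\log(1/\pi)=O(1).
\]
Marton's inequality \cite{Marton} states that a law $P_0$ and a product law $Q_0$ on $m$ coordinates have a coupling with expected Hamming distance at most $\sqrt{m\,\KL(P_0\|Q_0)}$. Apply it conditionally on $(\bX,\bA)$ to obtain $(\tilde\bY,\tilde\bZ)$ with conditional law $W^{m_k}(\cdot|\bA)$. Apply it again to obtain $\tilde\bX\sim p^N$ from $\bX$, using independent randomness. Then $(\tilde\bY,\tilde\bZ)$ has law $W^{m_k}(\cdot|\bA)$ given $(\tilde\bX,\bA)$. Each new sequence differs from the old one in $O(\sqrt n)$ positions on average.

Apply Fano's inequality to each coordinate and use concavity. It follows that any subvector of $\bX$, $\bY$, or $\bZ$ and the same subvector of its new version have conditional entropy $o(n)$ given each other. Passing to the new sequences therefore changes each information quantity in \eqref{eq:H1}--\eqref{eq:H4} by $o(n)$. Since $d$ is bounded, it changes the expected distortion by $o(1)$.

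The converse of Section~\ref{sec:pf1} now applies to $(\tilde\bX,\bA,\tilde\bY,\tilde\bZ,\hat\bX)$. It gives $D^*(G,L/(1-\varepsilon),b)\le\bar d+\delta$, and we let $\delta\to0$.

\textbf{Achievability}:
Take the codes of Section~\ref{sec:pf1} for an optimal schedule for $(G,L/(1-\varepsilon),b)$. If the source is constant, they leak nothing and we are done. Otherwise, the largest atom of $p^n$ tends to zero, so there are sets $\mathcal B_n\subset\mathcal X^n$ with $p^n(\mathcal B_n)\to\varepsilon$.

When $X_{[1]}\in\mathcal B_n$, let all encoders send a fixed symbol. Every encoder knows $X_{[1]}$, so this needs no state. By \eqref{eq:achprob}, the excess-distortion probability is at most $\varepsilon+o(1)$. The leakage bound of the original codes also holds for the law of $\bX$ given $X_{[1]}\notin\mathcal B_n$. Hence
\[
I(\bX;Z_{\le j})\le1+\big(1-\varepsilon+o(1)\big)\Big(\frac{NL_j}{1-\varepsilon}+o(1)\Big)=NL_j+o(n).
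\]
This is \eqref{eq:leak}. \qed

\subsection{Proof of Corollary~\ref{cor:affine}}\label{sec:pf3}
Since $0\le e\le(C-C_s)G(1)$, the function $F_b$ is regular and $F_b(1)=CG(1)-e$. Take a schedule and a time $\alpha$. Let $c=wC_s$, $g=\max\{w,G(\alpha)\}$, and
\[
\tau:=G^{\rm eff}_{w,\ell}(1)-G^{\rm eff}_{w,\ell}(\alpha)=\int_g^{G(1)}\Gamma(\ell).
\]
First, $\tau\le C(G(1)-g)\le F_b(1)-(CG(\alpha)-e)$. Second, for every $\beta$,
\[
\tau\le CG(1)-\big[(C-C_s)G(\beta)-L(\beta)\big]-(C_sg-c).
\]
If $G(\beta)<g$, this follows from $\tau\le C(G(1)-g)$. If $G(\beta)\ge g$, bound $\Gamma(\ell)$ by $C_s+\ell$ up to $G(\beta)$ and by $C$ afterwards, and use \eqref{eq:budget}.

Now $C_sg-c\ge(C_sG(\alpha)-b)^+$. Optimizing over $\beta$ and combining the two bounds gives $\tau\le F_b(1)-F_b(\alpha)$. By Lemma~\ref{lem:hull}(b), $D^*\ge\Delta(F_b)$.

Suppose that $\Gamma(C-C_s)=C$. Choose $v\in[0,G(1)]$ with $(C-C_s)v+c=e$, where now $c=\min\{C_sv,b\}$. Let $w=c/C_s$, or $w=0$ if $C_s=0$. Let $\ell$ equal $0$ up to $v$ and $C-C_s$ afterwards. Then
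\[
\int_0^{G(\alpha)}\ell=\big((C-C_s)G(\alpha)-e+c\big)^+\le L(\alpha)+c,
\]
so $(w,\ell)$ is a schedule. Its effective CRDF is $\max\{0,C_sG-c,CG-e\}$. If $c=b$, this is $F_b$. If $c<b$, then $c=C_sv$ and $e=Cv$, and both functions equal $C(G-v)^+$. Thus equality holds.

Suppose instead that $\Gamma(C-C_s)<C$. Take $G(\alpha)=\alpha$, $L(\alpha)=(C-C_s)\alpha$, Hamming distortion, and a uniform source with entropy greater than $C$. Corollary~\ref{cor:linear} gives $D^*=D(\Gamma(C-C_s))>D(C)=\Delta(F_b)$. \qed

\subsection{Proof of Corollary~\ref{cor:linear}}\label{sec:pf4}
Since $G$ is linear and $\ell$ is non-decreasing, every effective CRDF $F$ is convex. Its hull is $\alpha F(1)$, so $\Delta(F)=D(F(1))$. It remains to maximize $F(1)$.

The function $\check L$ is non-decreasing and satisfies $\check L(\alpha)=\int_0^\alpha\check L'$ for $\alpha<1$. Let $\ell^*(g)=\check L'(g/\kappa)/\kappa$, using right derivatives and taking the limiting value at $g=\kappa$. Then $(0,\min\{\ell^*,C\})$ is a schedule. Since $\Gamma=C$ on $[C,\infty)$, it has $F(1)=\int_0^\kappa\Gamma(\ell^*)$.

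Conversely, take any schedule and choose $u$ as in \eqref{eq:u}. Let $\ell^\circ$ equal $0$ up to $u$ and $\ell$ afterwards. Since $\Gamma$ is $1$-Lipschitz,
\[
\int_0^\kappa\Gamma(\ell^\circ)\ge\int_0^\kappa\Gamma(\ell)-wC_s=G^{\rm eff}_{w,\ell}(1).
\]
The function $\alpha\mapsto\int_0^{\kappa\alpha}\ell^\circ$ is continuous and convex, and it lies below $L$ by \eqref{eq:afteru}. Hence $\int_0^g\ell^\circ\le\int_0^g\ell^*$ for all $g\in[0,\kappa]$. For every $\xi>0$, it follows that
\[
\int_0^\kappa(\xi-\ell^*)^+=\max_g\int_0^g(\xi-\ell^*)\le\int_0^\kappa(\xi-\ell^\circ)^+ .
\]
The representation \eqref{eq:mix} below, applied to $f=C-\Gamma$, now gives $\int_0^\kappa\Gamma(\ell^\circ)\le\int_0^\kappa\Gamma(\ell^*)$. \qed

\section{Useful Lemmas}\label{sec:lemmas}
A bounded, continuous, convex, non-increasing function $f$ on $[0,\infty)$ can be written as
\begin{equation}\label{eq:mix}
f(x)=f(\infty)+\int_{(0,\infty)}(\xi-x)^+\,\nu(\mathrm d\xi).
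\end{equation}
Here the non-negative measure $\nu$ is the second derivative of $f$, and $\int\xi\,\nu(\mathrm d\xi)=f(0)-f(\infty)$ is finite.

\begin{lemma}\label{lem:hull}
Let $\nu$ represent $D$ in \eqref{eq:mix}. For a regular function $F$, let
\[
\Phi_F(\xi):=\sup_{\alpha\in[0,1]}\big[\xi(1-\alpha)-F(1)+F(\alpha)\big].
\]
\begin{enumerate}
\item[(a)] The hull $\hat F$ is non-decreasing and absolutely continuous, with $\hat F(0)=0$ and $\hat F(1)=F(1)$. Moreover, $\Delta(F)=D(\infty)+\int\Phi_F\ud\nu$.
\item[(b)] On regular functions, $\Delta$ is continuous under uniform convergence. If $F(1)-F(\alpha)\le\tilde F(1)-\tilde F(\alpha)$ for all $\alpha$, then $\Delta(F)\ge\Delta(\tilde F)$.
\item[(c)] Let regular functions $F^{(k)}$ converge uniformly to $F$ along a sequence $k\to\infty$. For each such $k$, let $\rho_1,\dots,\rho_k\ge0$ satisfy \eqref{eq:tails}. Then $\liminf_k\frac1k\sum_{l=1}^kD(k\rho_l)\ge\Delta(F)$.
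\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) We have $\alpha F(1)\le\hat F(\alpha)\le F(1)$. By right-continuity at zero, for each $\eta>0$ some line $\eta+M\alpha$ lies above $F$, and hence above $\hat F$. Thus $\hat F$ is continuous at both ends and has the stated values there. It is concave with its maximum at $1$, so it is non-decreasing and absolutely continuous. Since $\hat F'$ is non-increasing,
\[
\int_0^1(\xi-\hat F')^+=\max_\alpha\int_\alpha^1(\xi-\hat F')=\max_\alpha\big[\xi(1-\alpha)-F(1)+\hat F(\alpha)\big]=\Phi_F(\xi).
\]
The last equality holds because a line lies above $F$ exactly when it lies above $\hat F$. Now integrate with respect to $\nu$.

(b) We have $0\le\Phi_F(\xi)\le\xi$ and $|\Phi_F-\Phi_{\tilde F}|\le2\sup|F-\tilde F|$. Continuity follows from (a) and dominated convergence. The hypothesis of the second claim gives $\Phi_F\ge\Phi_{\tilde F}$.

(c) Fix $\xi$ and $\alpha$, and let $i=\lceil k\alpha\rceil$. Then
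\[
\frac1k\sum_{l=1}^k(\xi-k\rho_l)^+\ge\xi\Big(1-\frac ik\Big)-\sum_{l>i}\rho_l
\ge\xi(1-\alpha)-F^{(k)}(1)+F^{(k)}(\alpha)-\frac{\xi+1}{k}.
\]
The limit inferior of the left side is therefore at least $\Phi_F(\xi)$. Integrate with respect to $\nu$ and apply Fatou's lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:compact}
For each $k$, let $(w_k,\ell_k)$ satisfy Definition~\ref{def:sched}, except that \eqref{eq:budget} is required only at $\alpha=0,1/k,\dots,1$. Then a subsequence of $G^{\rm eff}_{w_k,\ell_k}$ converges uniformly to the effective CRDF of a schedule.
\end{lemma}
\begin{IEEEproof}
By Helly's selection theorem, there is a subsequence along which $w_k\to w$ and $\ell_k\to\ell$ pointwise. The limit $\ell$ is non-decreasing, takes values in $[0,C]$, and vanishes on $[0,w)$. Also, $wC_s\le b$. For each $\alpha$,
\[
\int_0^{G(\alpha)}\ell_k\le L\big(\lceil k\alpha\rceil/k\big)+w_kC_s .
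\]
Bounded convergence and the right-continuity of $L$ give \eqref{eq:budget}. The two effective CRDFs differ by at most $C|w_k-w|+\int|\ell_k-\ell|$, which tends to zero.
\end{IEEEproof}

The last lemma is a message-by-message form of the coding theorems in \cite{CK,KL}. We need this form because source descriptions are not uniformly distributed. The proof uses a standard resolvability estimate; see \cite{Hayashi}.

\begin{lemma}\label{lem:codes}
Let $x\ge0$ and $0<r<\Gamma(x)$. There is $\gamma>0$ such that, for all large $m$, the following two randomized codes of length $m$ for $\lfloor mr\rfloor$-bit messages exist. Each comes with a distribution $Q$ on the eavesdropper's output sequences, and its error probability tends to zero uniformly over the messages $\mu$.
\begin{enumerate}
\item[(a)] The \emph{keyed code} uses a uniform shared key of at most $mx$ bits, and $\KL(P_{Z^m|\mu}\|Q)\le2^{-\gamma m}$ for every $\mu$. The error probability and $P_{Z^m|\mu}$ are averaged over the key.
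\item[(b)] The \emph{keyless code} satisfies $\KL(P_{Z^m|\mu}\|Q)\le\max\{mx,2^{-\gamma m}\}$ for every $\mu$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Choose $U\to V\to A$ with $r<r^*:=\min\{I(V;Y),x+s\}$, where $s=I(V;Y|U)-I(V;Z|U)$. If $s\le0$, then $r<\min\{C,x\}$, and a one-time pad followed by an ordinary channel code suffices. Otherwise, take $0<2\eta<\min\{s,r^*-r\}$ and set
\[
r_0=(I(U;Y)-\eta)^+,\qquad r_1=I(V;Z|U)+\eta,\qquad r_2=s-2\eta .
\]
Let $j_0,j_1,j_2$ be strings of $\lceil mr_0\rceil,\lceil mr_1\rceil,\lceil mr_2\rceil$ bits. Draw the words $U^m(j_0)$ independently from $P_U^m$. Given these, draw the words $V^m(j_0,j_1,j_2)$ independently from $P_{V|U}^m(\cdot|U^m(j_0))$. The encoder passes the selected word $V^m$ through $P_{A|V}^m$.

We have $r_1+r_2<I(V;Y|U)$, and either $r_0=0$ or $r_0<I(U;Y)$. By the packing lemma \cite[Ch.~3]{EK}, decoding first $j_0$ and then $(j_1,j_2)$ has vanishing average error probability.

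Let $P_{j_0,j_2}$ be the law of $Z^m$ when $j_1$ is uniform, and let $Q_{j_0}=P_{Z|U}^m(\cdot|U^m(j_0))$. Let $B_1,\dots,B_m$ be independent copies of $P_{Z|V}(Z|V)/P_{Z|U}(Z|U)$. Apply Jensen's inequality to the words that are not sent. For $0<\tau\le1$, this gives
\[
\E\,\KL(P_{j_0,j_2}\|Q_{j_0})\le\E\log\Big(1+2^{-mr_1}\prod_{t=1}^mB_t\Big)
\le\frac{\big(2^{-\tau r_1}\,\E B_1^\tau\big)^m}{\tau\ln2}.
\]
Since $\E\log B_1=I(V;Z|U)<r_1$, the bound decays exponentially for small $\tau$. By Markov's inequality, some codebook has both vanishing average error and exponentially small average divergence. Fix such a codebook.

Let $q$ be the smaller of $\lfloor mx\rfloor$ and the length of $(j_0,j_1)$. A message consists of $j_2$ and $q$ further bits. Add the key to these $q$ bits modulo two, and append fresh random bits to form $(j_0,j_1)$. Given the message, $(j_0,j_1)$ is uniform. Let $Q$ be the average of the $Q_{j_0}$. By convexity, $\KL(P_{Z^m|\mu}\|Q)$ is at most the average of $\KL(P_{j_0,j_2}\|Q_{j_0})$ over $j_0$.

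Since $r_0+r_1+r_2\ge I(V;Y)-2\eta$, a message has at least $m(r^*-2\eta)-1$ bits. For at least a third of the messages, both the error and the divergence are at most three times their averages. Keep $2^{\lfloor mr\rfloor}$ of these messages.

(b) For $x=0$, this is (a). For $x>0$, choose $0\le x'<x$ and $r'$ with $r<r'<\Gamma(x')$, and take the keyed code for $(x',r')$. For each message, averaging over the key $K$ gives
\[
\E_K\,\KL(P_{Z^m|\mu,K}\|Q)=\KL(P_{Z^m|\mu}\|Q)+I(K;Z^m|\mu)\le mx'+o(1).
\]
By Markov's inequality, a fraction of at least $1-x'/x-o(1)$ of the message--key pairs have both divergence at most $mx$ and error probability $o(1)$. For some value of the key, at least the same fraction of the messages have both properties. Fix that value as part of the code, and keep $2^{\lfloor mr\rfloor}$ of these messages.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}
For finite-alphabet IID sources, bounded distortion, and randomized encoders, we extended the characterization of \cite{GSOS} from a noiseless public link to every finite-alphabet memoryless wiretap channel. This closes the gap between the bounds of \cite{GOS}. The result holds for every rate of the private state and, after scaling the CLF, for every excess-distortion probability below one. An optimal scheme sends any key it needs first and then moves monotonically along the rate--leakage curve. Our converse also applies to deterministic encoders and to codes whose leakage is exactly zero where $L$ vanishes. We do not claim that it is tight under either restriction.

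\end{document}
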